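\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PCAO}{\textsc{PCA with Outliers}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Corrected Bounds for PCA with Outliers using Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashemian, Arvenaghi and Ardeshir-Larijani state that PCA with outliers on $n$
points of $\R^d$ reduces to $n^{d+O(1)}$ instances of PCA, in time
$n^{d+O(1)}\poly(n,d)$. We give a short argument, based on Gaussian elimination,
which proves this for target rank $r=d-1$ and gives $n^{O(d^2)}$ for every rank.
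For fixed $d$, a variant needs $O(n^{r(d-r)+2})$ instances. We do not prove the
stated running time for all ranks, and we show why it should not be expected.
The Voronoi diagram behind it can have $\Omega(n^{r(d-r)})$ cells, and any
algorithm that fast would decide CNF formulas of length $N$ in time
$2^{O(\sqrt N\log N)}$.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) fits an $r$-dimensional linear subspace to
given points so as to minimize the sum of squared distances. A singular value
decomposition finds this subspace, but one corrupted point can move it
arbitrarily. The \PCAO{} problem therefore allows $k$ points to be discarded:
\begin{equation}\label{eq:problem}
\begin{split}
&\texttt{Input:}\quad x_1,\dots,x_n\in\R^d,\ \text{integers } r,k\\
&\texttt{Output:}\quad \operatorname{argmin}_{S,L}\ \textstyle\sum_{i\notin S}\dist(x_i,L)^2\\
&\texttt{Subject to:}\quad \dim L=r,\quad S\subseteq\{1,\dots,n\},\quad |S|=k .
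\end{split}
\end{equation}
Once $S$ is fixed, this is ordinary PCA. The task is thus to produce a short
list of sets $S$ that contains an optimal one.

The main theorem of Hashemian, Arvenaghi and Ardeshir-Larijani
\cite[Section~4]{haa} says that $n^{d+O(1)}$ instances of PCA suffice, and comes
with the running time $n^{d+O(1)}\poly(n,d)$. Its proof treats the subspaces
equidistant from two data points as a hyperplane of $\R^d$. They form instead a
hypersurface in a manifold of dimension $r(d-r)$, and this changes the answer.

\medskip\noindent\textbf{Our Results}
First, we reduce the problem to $O(n^{d+1})$ instances of PCA when $r=d-1$, and
to $O(n^{d(d+1)/2+1})$ instances for every $r$ (Theorem~\ref{thm:linear}). Each
instance comes from one linear system. The proof is self-contained, builds no
diagram or arrangement, and assumes no general position. For fixed $d$, the same
idea gives $O(n^{r(d-r)+2})$ instances, and hence $O(n^{d+1})$ also for $r=1$
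(Theorem~\ref{thm:curved}). If only calls to PCA are counted, the statement of
\cite{haa} holds for all ranks (Corollary~\ref{cor:one}), but its real content is
the running time.

Second, we show that this running time cannot be kept for all ranks. For the
algorithm of \cite{haa} it is false unconditionally (Theorem~\ref{thm:cells}).
For any other algorithm, even time $n^{O(d^{2-\varepsilon})}$ would refute the
Satisfiability Hypothesis (Theorem~\ref{thm:hard}). So we prove a corrected form
of the theorem, and not its full claim. The randomized algorithm of \cite{haa} is
not considered here.

\subsection{Related works}

The closest earlier result is due to Simonov, Fomin, Golovach and Panolan. We
quote it only for comparison.

\begin{proposition}[{\cite[Theorem~1]{refined}}]
For fixed $d$, \PCAO{} reduces to $O(n^{2d\min(r,d-r)})$ instances of PCA.
\end{proposition}

Their proof invokes the algorithm of Basu, Pollack and Roy
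\cite[Chapter~13]{bpr} to sample every sign condition of $\binom n2$ polynomials
on a variety. Theorem~\ref{thm:linear} obtains an $n^{O(d^2)}$ bound with no real
algebraic geometry, and Theorem~\ref{thm:curved} uses it only on inputs whose
size does not depend on $n$. The exponent $r(d-r)+O(1)$ can also be extracted
from the algorithm of \cite{bpr} by choosing the variety and the polynomials more
economically, with a better dependence on $d$ than ours. Approximation and
parameterized algorithms are given in \cite{fixedpca}.

The ingredients of our upper bounds are known. Enumerating inlier sets through
linear equations between residuals is familiar from least trimmed squares
regression; see \cite{klouda} and the overview in \cite{meng}. The hyperplanes
normal to $x_i\pm x_j$ are used for sparse PCA in \cite{asteris}, and Del Pia
\cite{delpia} linearizes squared projections for that problem.
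Lemma~\ref{lem:flat} is the Hoffman--Kruskal description of the minimal faces of
a polyhedron \cite[Theorem~8.4]{schrijver}. Its curved analogue, descending to
the boundary of a region, also underlies \cite[Chapter~13]{bpr}.

A reduction from multicolored clique in \cite{refined} excludes time
$f(d)n^{o(d)}$ under the Exponential Time Hypothesis. We borrow its use of
repeated heavy points, which force the subspace to be the graph of a matrix. That
reduction stores the clique on the diagonal of the matrix, whereas ours uses a
constant fraction of all entries. Refutations of the Exponential Time Hypothesis
were announced in 2026 (see \cite{gaspers}), so we do not assume it. We use the
weaker \emph{Satisfiability Hypothesis} of Stearns and Hunt \cite{sh}, which those
algorithms leave standing \cite{longlive}. It says that for no $\varepsilon>0$
can CNF formulas of length $N$ be decided in deterministic time
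$O(2^{N^{1-\varepsilon}})$.

\section{Notation}

We write $[n]=\{1,\dots,n\}$ and assume $1\le r<d$ and $1\le k<n$, the other
cases being trivial. Points may repeat. The $r$-dimensional subspaces of $\R^d$
form a compact connected analytic manifold $\mathcal L_r(\R^d)$ of dimension
\[
g=r(d-r).
\]
Let $Q_L$ be the orthogonal projection onto $L^\perp$, so that
$\dist(x,L)^2=x^TQ_Lx$. For a $k$-set $S\subseteq[n]$, one instance of PCA computes
\[
\loss(S)=\min_{L}\sum_{i\notin S}\dist(x_i,L)^2 ,
\]
and $S$ is \emph{optimal} if it minimizes this value. Matrices carry the
Frobenius norm and inner product. Upper bounds count arithmetic operations and
comparisons, as in \cite{refined}. The notation $O_d$ hides a factor depending
only on $d$.

\section{Voronoi diagrams}

For a symmetric $d\times d$ matrix $Q$, rank the indices by decreasing value of
$x_i^TQx_i$, with ties going to the smaller index. Let $S(Q)$ consist of the first
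$k$ indices. The order of $i$ and $p$ is determined by the sign of
\[
\Delta_{ip}(Q)=x_i^TQx_i-x_p^TQx_p ,
\]
which is a \emph{linear} function of $Q$.

\begin{definition}
A subspace $L\in\mathcal L_r(\R^d)$ is \textbf{generic} if
$\Delta_{ip}(Q_L)\neq0$ whenever $x_i\ne\pm x_p$. The \textbf{Voronoi cell} of a
$k$-set $S$ consists of the generic subspaces $L$ with $S(Q_L)=S$.
\end{definition}

\begin{lemma}\label{lem:generic}
Generic subspaces are dense, and some optimal set has a non-empty cell.
\end{lemma}

\begin{proof}
If $x_i\ne\pm x_p$, then $M=x_ix_i^T-x_px_p^T$ is non-zero. On subspaces spanned
by eigenvectors of $M$, the function $\Delta_{ip}(Q_L)=\tr(MQ_L)$ takes as values
all sums of $d-r$ eigenvalues. As $0<d-r<d$, these sums are not all zero. The
function is analytic, so its zero set is nowhere dense. This gives the first claim.

Let $L^*$ minimize the continuous function
$\Phi(L)=\min_S\sum_{i\notin S}\dist(x_i,L)^2$. Choose generic $L_j\to L^*$, and
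pass to a subsequence on which $S(Q_{L_j})$ is a fixed set $S$. Then
$\sum_{i\notin S}\dist(x_i,L^*)^2=\lim\Phi(L_j)=\Phi(L^*)$, so $S$ is optimal.
\end{proof}

To recover the set $S$ we need not find a subspace in its cell. Any point of a
suitable polyhedron will do. Given a generic $L$, let its \emph{pivot} $p$ be the
index ranked $k$th by $Q_L$, let $\sigma_i$ be the sign of $\Delta_{ip}(Q_L)$, and put
\[
K_L=\{Q:\ \sigma_i\Delta_{ip}(Q)\ge1\text{ for all $i$ with }x_i\ne\pm x_p\}.
\]

\begin{lemma}\label{lem:pivot}
The polyhedron $K_L$ contains a positive multiple of $Q_L$, and $S(Q)=S(Q_L)$ for
every $Q\in K_L$.
\end{lemma}

\begin{proof}
Every large multiple of $Q_L$ lies in $K_L$. If $x_i=\pm x_p$, then $\Delta_{ip}$
vanishes identically. Hence for $Q\in K_L$ each $\Delta_{ip}$ has the same sign
at $Q$ as at $Q_L$, and the same indices precede $p$ in both rankings.
\end{proof}

Points of polyhedra can be found by solving linear equations.

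\begin{lemma}\label{lem:flat}
Let $H$ be a finite set of affine functions on $\R^D$. For every set of at most
$D$ of them that has a common zero, choose one such zero. Then every non-empty
polyhedron $K=\{z: h(z)\ge0\text{ for all }h\in H'\}$ with $H'\subseteq H$
contains a chosen point.
\end{lemma}

\begin{proof}
Take $z\in K$ at which as many functions of $H'$ vanish as possible, and let
$\Lambda$ be the common zero set of those functions. Then $\Lambda\subseteq K$.
Otherwise, on a segment from $z$ to a point of $\Lambda\setminus K$, one more
function would vanish at the last point in $K$. The flat $\Lambda$ is defined by
at most $D$ of its equations, so it contains a chosen point.
\end{proof}

\section{Optimal PCA with Outliers}

\begin{theorem}\label{thm:linear}
\PCAO{} reduces to at most $e^2n^{d(d+1)/2+1}$ instances of PCA. If $r=d-1$, it
reduces to at most $e^4n^{d+1}$ instances. In each case the reduction takes time
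$\poly(n,d)$ times the stated bound.
\end{theorem}

\begin{proof}
Let $D=d(d+1)/2$ be the dimension of the space of symmetric matrices, and run
Algorithm~\ref{alg:linear}.

\begin{algorithm}[h!]
\caption{\PCAO{} by linear equations}\label{alg:linear}
\begin{algorithmic}[1]
\Require points $x_1,\dots,x_n\in\R^d$, rank $r$, number of outliers $k$
\For{each $p\in[n]$ and each system of at most $D$ equations $\Delta_{ip}(Q)=\pm1$}
  \If{the system is solvable}
    \State find one solution $Q$, and run PCA on the points outside $S(Q)$
  \EndIf
\EndFor
\State \Return the result with the least loss
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:generic}, $S(Q_L)$ is optimal for some generic $L$. When $p$ is
the pivot of $L$, Lemma~\ref{lem:flat} for the $2n$ functions $\pm\Delta_{ip}-1$
shows that some computed $Q$ lies in $K_L$. By Lemma~\ref{lem:pivot}, $S(Q)$ is
optimal. The number of systems is at most
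$n\sum_{j\le D}(2n)^j/j!\le e^2n^{D+1}$.

If $r=d-1$, then $Q_L=v_0v_0^T$ for a unit normal $v_0$ of $L$, and
\[
\Delta_{ip}(vv^T)=\langle x_i-x_p,v\rangle\,\langle x_i+x_p,v\rangle .
\]
Solve instead the systems of at most $d$ equations
$\langle x_i\pm x_p,v\rangle=\pm1$, with independent signs, and take $Q=vv^T$. For
each $i$ with $x_i\ne\pm x_p$, require both factors to have the same sign as at
$v_0$ and absolute value at least $1$. This defines a polyhedron in $\R^d$ that
contains a multiple of $v_0$, and $vv^T\in K_L$ for all its points $v$. By
Lemma~\ref{lem:flat} one of them is computed. There are at most
$n\sum_{j\le d}(4n)^j/j!\le e^4n^{d+1}$ systems.
\end{proof}

To lower the exponent for other ranks, we search only among multiples of
projections. This needs two standard facts, neither of which involves $n$.

\begin{proposition}\label{pr:standard}
\textnormal{(a) \cite[Chapter~11]{bpr}} Given a first-order formula over $\R$, one
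can decide whether the set it defines is empty, compute a finite subset meeting
each of its connected components, and evaluate the sign of a linear function at
these points. The number of points and of operations is bounded in terms of the
length of the formula and the degrees in it, independently of its coefficients.

\textnormal{(b) \cite[Proposition~2.8.13]{bcr}} Every non-empty semialgebraic set
$A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
\end{proposition}

\begin{theorem}\label{thm:curved}
\PCAO{} reduces to $O_d(n^{r(d-r)+2})$ instances of PCA, in time
$O_d(n^{r(d-r)+3}\log n)$.
\end{theorem}

\begin{proof}
Fix $p\in[n]$. To \emph{process} a non-empty semialgebraic set $Z$ of symmetric
matrices, sample its connected components and list $S(Q)$ for each sample $Q$.
Then, for each of the $2n$ functions $h=\pm\Delta_{ip}-1$, process
\[
Z_h=\{Q\in Z:h(Q)=0\}\cap\overline{\{Q\in Z:h(Q)<0\}}
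\]
if it is non-empty. By Proposition~\ref{pr:standard}(b), $\dim Z_h<\dim Z$.

Let $L$ be generic with pivot $p$. We claim that if $Z$ meets $K_L$, then
processing $Z$ samples a point of $K_L$. Take a component $C$ of $Z$ that meets
$K_L$. If $C\subseteq K_L$ we are done. Otherwise, since $C$ is connected and
$K_L$ is closed, some point of $C\cap K_L$ is a limit of points of
$C\setminus K_L$. Infinitely many of these violate the same inequality $h\ge0$ of
$K_L$. So $Z_h$ meets $K_L$, and the claim follows by induction on the dimension.

For every $p$, process the semialgebraic cone
$\{\lambda Q_L:\lambda>0,\ L\in\mathcal L_r(\R^d)\}$. By the claim and
Lemmas~\ref{lem:generic} and~\ref{lem:pivot}, an optimal set is listed. The cone
has dimension $g+1$, so the recursion has depth at most $g+1$, and
$O_d(n\cdot n^{g+1})$ sets are processed in all. Each is defined by a formula whose
length and degrees are bounded in terms of $d$. By
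Proposition~\ref{pr:standard}(a) it yields $O_d(1)$ samples and costs
$O_d(n\log n)$ operations, including the sorting and the tests on its children.
\end{proof}

A count of PCA calls means little without a time bound, as the following shows.

\begin{corollary}\label{cor:one}
For every $r$, \PCAO{} reduces to a single instance of PCA, in the time given in
Theorem~\ref{thm:curved}.
\end{corollary}

\begin{proof}
Let $C_S=\sum_{i\notin S}x_ix_i^T$. Then $\loss(S)\le\loss(S')$ if and only if
$\exists Q\,\forall Q'\colon\tr(QC_S)\le\tr(Q'C_{S'})$, where $Q,Q'$ range over
orthogonal projections of rank $d-r$. Proposition~\ref{pr:standard}(a) decides
this in $O_d(1)$ operations. So the best listed set can be found before PCA is
called.
\end{proof}

\section{Lower Bounds}

Put $s=d-r$ and write points of $\R^d$ as $(u,v)\in\R^r\times\R^s$. Both lower
bounds are built from pairs of points
\begin{equation}\label{eq:pair}
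x_\tau(u,v,c)=\bigl(\tau u,\ (1+\tau\epsilon c)\,v\bigr),\qquad\tau=\pm1,
\end{equation}
where $v$ is a unit vector and $\epsilon>0$ is small. Which point of the pair is
farther from the graph of a matrix $\epsilon A$ tells whether $v^TAu$ is below or
above $c$.

\begin{theorem}\label{thm:cells}
For all $1\le r<d$ and every positive multiple $n$ of $2g$, there are $n$ points
of $\R^d$ with at least $(1+n/(2g))^g$ non-empty Voronoi cells for $k=n/2$.
\end{theorem}

\begin{proof}
Let $M=n/(2g)$, and take the pairs $x_\tau(e_j,e_i,c)$ for $j\in[r]$, $i\in[s]$,
$c\in[M]$. For an $s\times r$ matrix $A$ with entries in
$\{\frac12,\frac32,\dots,M+\frac12\}$, let $L_A=\{(u,\epsilon Au):u\in\R^r\}$. The
squared distance from $(u,v)$ to $L_A$ is $w^T(I+\epsilon^2AA^T)^{-1}w$, where
$w=v-\epsilon Au$. Hence, as $\epsilon\to0$,
\[
\dist\bigl(x_\tau(e_j,e_i,c),L_A\bigr)^2=1+2\tau\epsilon(c-A_{ij})+O(\epsilon^2).
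\]
Fix $\epsilon$ small enough for all these finitely many $A$. In each pair, the
point with $\tau(c-A_{ij})>0$ is at distance greater than $1$, and the other is at
distance less than $1$. The same holds for generic subspaces near $L_A$. The $n/2$
farthest points thus determine $A$, and there are $(M+1)^g$ choices of $A$.
\end{proof}

So the exponent in Theorem~\ref{thm:curved} is within $2$ of the best possible for
listing all cells. The diagram of \cite{haa} also records the order of the
inliers, so it has at least as many cells as ours, and the algorithm there runs
PCA on each. For fixed $d$ and $r=\lfloor d/2\rfloor$, it makes
$\Omega(n^{\lfloor d^2/4\rfloor})$ calls on these inputs. This disproves both its
stated running time and the bound $n^{O(d)}$ for the diagram in
\cite[Section~3]{haa}.

We now turn to algorithms that may skip cells. A \emph{listing algorithm} takes a
rational instance and outputs a list of $k$-sets containing an optimal one. Every
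exact algorithm gives one, and so does the enumeration in
Algorithm~\ref{alg:linear}. From here on, time is counted in bit operations.

\begin{lemma}\label{lem:embed}
Let $u_\ell\in\Q^r$, unit vectors $v_\ell\in\Q^s$ and $c_\ell\in\Q$ be given for
$\ell\in[m]$, and let
\[
\mu=\min_{A\in\R^{s\times r}}\Bigl(\|A\|^2-2\sum_{\ell}|v_\ell^TAu_\ell-c_\ell|\Bigr).
\]
In polynomial time one can build a rational instance of \PCAO{} with rank $r$ and
$2m+r(m+1)$ points in $\R^{r+s}$, such that $\mu$ is computable in polynomial time
from any list containing an optimal set.
\end{lemma}

\begin{proof}
Put $B_\sigma=\sum_\ell\sigma_\ell v_\ell u_\ell^T$ and
$\varphi(\sigma)=2\sum_\ell\sigma_\ell c_\ell-\|B_\sigma\|^2$. Writing each
absolute value as a maximum over signs and minimizing over $A$ first, we get
\begin{equation}\label{eq:mu}
\mu=\min_{\sigma\in\{\pm1\}^m}\varphi(\sigma)=\min_{\sigma\in\{0,\pm1\}^m}\varphi(\sigma).
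\end{equation}
Let $\beta$ be a large integer and $\epsilon=1/((m+1)\beta^2)$. The instance
consists of the $m$ pairs $x_\tau(u_\ell,v_\ell,c_\ell)$ and of $m+1$ copies of
each \emph{anchor} $(\beta e_j,0)$, $j\in[r]$. Set $k=m$. In this proof, $O(\cdot)$
hides factors polynomial in $m$, $\max\|u_\ell\|$ and $\max|c_\ell|$.

For a $k$-set $S$, write
$\sum_{i\notin S}x_ix_i^T=\left(\begin{smallmatrix}U&B^T\\B&V\end{smallmatrix}\right)$.
Here $\|B\|$ and $\tr V$ are $O(1)$. If $aI\preceq U\preceq bI$ and $a>\tr V$, then
\begin{equation}\label{eq:sandwich}
\tr V-\frac{\|B\|^2}{a-\tr V}\ \le\ \loss(S)\ \le\ \tr V-\frac{\|B\|^2}{b}.
\end{equation}
For the upper bound, use the graph of $A=B/b$. Its cost is at most the sum of
$\|v-Au\|^2$ over the inliers $(u,v)$, which is
$\tr V-2\langle A,B\rangle+\tr(AUA^T)$. For the lower bound, write
$Q_L=\left(\begin{smallmatrix}E&Y^T\\Y&I-F\end{smallmatrix}\right)$. Then
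$E,F\succeq0$ have a common trace $\theta^2$ with $\theta\ge0$, and
$E^2+Y^TY=E$ gives $\|Y\|\le\theta$. The cost of $L$ is
\[
\tr V+\tr(EU)-\tr(FV)+2\langle Y,B\rangle\ \ge\ \tr V+(a-\tr V)\theta^2-2\theta\|B\| ,
\]
and minimizing over $\theta$ proves \eqref{eq:sandwich}.

If $S$ contains an anchor, then at least $m+1$ paired points survive, and so does
a copy of every anchor. Taking $a=\beta^2$ gives $\loss(S)\ge m+1-O(\epsilon)$.

Otherwise exactly $m$ paired points survive. Let $\sigma_\ell\in\{0,\pm1\}$ be the
sum of the signs $\tau$ of the survivors in pair $\ell$. Then
$\tr V=m+2\epsilon\sum_\ell\sigma_\ell c_\ell+O(\epsilon^2)$ and
$B=B_\sigma+O(\epsilon)$. Taking $a=1/\epsilon$ and $b=1/\epsilon+O(1)$ gives
\[
\loss(S)=m+\epsilon\,\varphi(\sigma)+O(\epsilon^2).
\]
Every $\sigma\in\{\pm1\}^m$ arises in this way. So for large $\beta$ an optimal set
contains no anchor and has $\varphi(\sigma)\le\mu+O(\epsilon)$. The values of
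$\varphi$ have a common denominator of polynomial bit length, so a $\beta$ of
polynomial bit length forces $\varphi(\sigma)=\mu$. By \eqref{eq:mu}, $\mu$ is then
the least value of $\varphi$ over the listed sets without anchors.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $0<\alpha<2$. Suppose that a listing algorithm runs in time
$f(d)\,n^{O(d^\alpha)}$ times a polynomial in the input length. Then $q$-cliques in
$N$-vertex graphs can be detected in time
$f(4\lceil\sqrt q\,\rceil)\,N^{O(q^{\alpha/2})}$. If $f$ is a polynomial, then CNF
formulas of length $N$ can be decided in time $2^{O(N^{\alpha/2}\log N)}$, and the
Satisfiability Hypothesis is false.
\end{theorem}

\begin{proof}
We are given a graph on $[N]$ with at least one edge, and non-empty sets
$W_1,\dots,W_q\subseteq[N]$ with $q\le N$. We ask for pairwise adjacent vertices
$w_a\in W_a$. Clique detection is the case $W_a=[N]$. For satisfiability, the
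vertices are the occurrences of literals, the sets $W_a$ are the clauses, and two
occurrences are adjacent unless they are complementary. It thus suffices to reduce
this question, in polynomial time, to computing $\mu$ in Lemma~\ref{lem:embed}
with $r=s=2\rho$, where $\rho=\lceil\sqrt q\,\rceil$.

Let $\mathcal U\subset\Q^{2\rho}$ consist of the unit vectors $e_1,\dots,e_{2\rho}$ and
\[
y_{ij}=\tfrac15(3e_i+4e_{\rho+j}),\qquad y'_{ij}=\tfrac15(4e_i-3e_{\rho+j})
\qquad(i,j\in[\rho]).
\]
Since $\sum_{u\in\mathcal U}uu^T=(\rho+1)I$, every $2\rho\times2\rho$ matrix $A$ satisfies
\begin{equation}\label{eq:parseval}
\sum_{u,v\in\mathcal U}(v^TAu)^2=(\rho+1)^2\|A\|^2 .
\end{equation}
Give each $a\in[q]$ its own position $(i_a,j_a)\in[\rho]^2$, and write
$z_a=A_{i_a,j_a}$ and $z'_a=A_{\rho+i_a,\rho+j_a}$. Let $R_{ab}\subseteq[N]^2$ be
equality if $a=b$ and adjacency otherwise. Consider these conditions on $A$:
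\begin{enumerate}
\item every entry of the two off-diagonal $\rho\times\rho$ blocks is zero;
\item $|z_a|/(4N)\in W_a$ and $|z'_a|\in W_a$ for all $a\in[q]$;
\item $25\,y_{i_ai_b}^TA\,y_{j_aj_b}\in\{\pm36Nw\pm16w':(w,w')\in R_{ab}\}$ for all
$a,b\in[q]$.
\end{enumerate}
Under condition 1, the left side of condition 3 equals $9z_a+16z'_b$. A number
$\pm36Nw\pm16w'$ with $w,w'\in[N]$ determines $w$ and $w'$, because $32N<36N$. So
under conditions 1 and 2, condition 3 says that $(|z_a|/(4N),|z'_b|)\in R_{ab}$.
Any solution therefore gives the required vertices $w_a=|z'_a|$. Conversely, such
vertices give the solution $z_a=4Nw_a$, $z'_a=w_a$, with all other entries zero.

Each single requirement above has the form $v^TAu\in T_{uv}$ for its own pair
$u,v\in\mathcal U$. For every remaining pair, let $T_{uv}$ consist of the multiples
of $1/25$ in $[-8N^2,8N^2]$; the solution just described meets these requirements
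too. Hence the vertices exist if and only if
\[
G(A)=\sum_{u,v\in\mathcal U}\dist(v^TAu,\,T_{uv})^2
\]
has minimum zero.

Each $T_{uv}$ is a non-empty set of $O(N^2)$ rationals, symmetric about $0$. For
such a set $T=\{t_0<\dots<t_h\}$ and all real $\xi$,
\begin{equation}\label{eq:kinks}
\xi^2-\dist(\xi,T)^2=\sum_{j=1}^h(t_j-t_{j-1})\Bigl|\xi-\frac{t_{j-1}+t_j}{2}\Bigr|-t_h^2 .
\end{equation}
Indeed, the left side is $\max_j(2t_j\xi-t_j^2)$. Both sides are thus continuous and
piecewise linear with the same jumps in slope, and both equal $2t_h\xi-t_h^2$ for
large $\xi$.

By \eqref{eq:parseval} and \eqref{eq:kinks}, $G(A/(\rho+1))$ is a known constant
plus a function of the form in Lemma~\ref{lem:embed}, with $m=O(q^2N^2)$. Here
$v_\ell\in\mathcal U$, and all positive scalar factors are absorbed into $u_\ell$
and $c_\ell$. The resulting instance has $d=4\rho$ and $n=N^{O(1)}$, which gives
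both running times.
\end{proof}

The running time stated in \cite{haa} is a case of $\alpha=1$ with $f$ a
polynomial. If it is read as a count of unit-cost real operations, the same
reduction decides satisfiability with $2^{O(\sqrt N\log N)}$ such operations.

\section{Conclusion}

Comparing all points with one pivot turns the search for outliers into a list of
linear systems. This proves the bound of \cite{haa} for hyperplanes, and gives an
elementary $n^{O(d^2)}$ algorithm for every rank. For fixed $d$, the worst-case
number of Voronoi cells is $n^{r(d-r)+O(1)}$. Under the Satisfiability Hypothesis,
the gap between the exponents $d$ and $d^2$ left in \cite{refined} closes at the
upper end, in the sense that no exponent $O(d^{2-\varepsilon})$ is possible. We do
not know whether an algorithm that skips cells can improve the exponent $r(d-r)$
by a constant factor.

\end{document}
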